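\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\V}{\mathcal V}
\newcommand{\D}{\mathsf D}
\newcommand{\one}{\mathbf 1}
\newcommand{\eapp}{\varepsilon_{\mathrm{app}}}
\newcommand{\eopt}{\varepsilon_{\mathrm{opt}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title[Optimal error bounds for variational neural transport]{Optimal Error Bounds for Variational Neural Transport, with Nonlinear Diffusion and Singular Interactions}
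\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze the variational neural transport method of Li and Liu for aggregation-diffusion equations. For linear diffusion and Lipschitz forces, their main theorem bounds the sampling and time-discretization error in the loss by $N^{-1/2}+\Delta t$, up to a logarithm, on $N$ particles that are independent of the training. We improve this to $N^{-1}+\Delta t^2$ and show that the new order is optimal. It also holds on the training particles, for networks of any size, once a smoothness index exceeds $d/2$, and it fails below that index. The analysis covers nonlinear diffusion, including porous medium flows with a free boundary. It also covers unregularized forces of size $|x|^{-\alpha}$, for which minimizing the discrete loss is consistent exactly when $\alpha<3d/4$. For the Newtonian kernel this means $d\le3$.
\end{abstract}

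\maketitle

\section{Introduction}

We study the accuracy of a neural particle method for the aggregation-diffusion problem
\begin{equation}\label{pde}
\begin{cases}
\partial_t\rho=\nabla\cdot(\rho\nabla\mu[\rho]),\qquad \mu[\rho]:=H'(\rho)+V+W*\rho, & x\in\Omega,\ t>0,\\
\rho(0,x)=\rho_0(x), & x\in\Omega,\\
\rho\nabla\mu[\rho]\cdot\mathbf n=0, & x\in\partial\Omega,\ t>0,
\end{cases}
\end{equation}
on a bounded domain $\Omega\subset\R^d$. The function $H$ determines the diffusion, $V$ is an external potential, and $W$ describes pairwise interaction. The equation preserves the mass $M=\int_\Omega\rho_0\,dx$ and is a gradient flow of the free energy whose first variation is $\mu[\rho]$; see \cite{CMV}. The entropy $H(\rho)=\rho\log\rho-\rho$ gives linear diffusion. The choice $H(\rho)=\rho^m$, $m>1$, gives porous medium diffusion, whose solutions may have free boundaries. In the Patlak--Keller--Segel model of chemotaxis $W$ is a Newtonian potential, so the force $\nabla W$ is unbounded.

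A family of mesh-free methods learns a velocity field that transports $\rho_0$ along the solution. It includes self-consistency and velocity matching \cite{Shen22,LHS,SW}, score-based transport \cite{BV,LWX}, and the mean-field control formulation of \cite{ZOL}. Li and Liu \cite{LL} derived such a method for \eqref{pde} from Onsager's principle. A network $v_\theta$ is assigned a population loss $L_S(\theta)$. Training uses a discrete loss $L_D(\theta)$, computed with $N$ random particles and $N_t$ Euler steps of size $\Delta t$. Their main result \cite[Theorem~5.2]{LL} states that the trained parameter $\theta_k$ satisfies, with probability at least $1-\delta$,
\begin{equation}\label{old}
L_S(\theta_k)\le\eapp+\eopt+C\Big(\sqrt{\frac{\log(NN_t/\delta)}{N}}+\Delta t\Big).
\end{equation}
Here $\eopt$ is the optimization error, and the approximation error $\eapp$ is bounded by the squared $L^2(0,T;W^{2,\infty})$ error of a minimizer of $L_S$.

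Estimate \eqref{old} requires linear diffusion, a positive density, a Lipschitz force, and particles that are independent of $\theta_k$. It also gives only the square roots of the orders $N^{-1}$ and $\Delta t^2$ observed for the Kullback--Leibler (KL) error in \cite[Example~6.1]{LL}. In the same setting we prove
\begin{equation}\label{new}
\sqrt{L_S(\theta_k)}\le\sqrt{\eapp+\eopt}+C\Big(\sqrt{\frac{\log(2/\delta)}{N}}+\Delta t\Big).
\end{equation}
This implies \eqref{old} and yields the observed orders. We then remove each of the four requirements. The other closely related results fall into two groups.
\begin{itemize}
\item Neural transport solvers. Shen and Wang \cite{SW} control the KL error by the population loss for Coulomb and Biot--Savart interactions, and they bound the approximation error. Their Monte Carlo evaluation of the Coulomb force uses a cutoff. Trajectory estimates with an $N^{-1/2}$ sampling term appear in \cite{LWX,LZ}, given a bound on the score error or on the residual of the network. Our problem is to pass from the discrete loss to the population loss.
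\item Fast statistical rates. For linear elliptic equations, fast generalization rates are proved in \cite{LCLYB,XLH} by localization \cite{BBM}. Those bounds involve the complexity of the trial class. Our loss couples all the particles through a possibly unbounded kernel, and our bounds use only derivative bounds on the fields. We adapt the multiscale decomposition that Kloeckner \cite{K} applies to empirical means, so that it applies to empirical $L^2$ norms; see \cite{DKT} for background on sampling such norms.
\end{itemize}

Our contributions are the following.
\begin{itemize}
\item \textbf{Optimal Rate:} The sampling and time-stepping error in the loss is of order $\log(2/\delta)/N+\Delta t^2$. This is optimal in $N$, $\delta$ and $\Delta t$. The approximation term is bounded by the best approximation error in $L^2(0,T;H^2)$.
\item \textbf{Training Particles:} The square roots of $L_S$ and $L_D$ are close simultaneously for all fields in a ball of smoothness index $s$. For smooth forces the loss error is $N^{-1}$ if $s>d/2$ and $N^{-2s/d}$ if $s<d/2$. Both orders are optimal.
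\item \textbf{Singular Forces:} We treat attractive and repulsive forces of size $|x|^{-\alpha}$, with or without regularization. Without it, the exact threshold for consistency is $\alpha=3d/4$. This addresses the gap described in \cite[Remark~5.3]{LL}.
\item \textbf{Nonlinear Diffusion:} The estimates hold for general $H$ when the density is positive, and for porous medium flows with a free boundary. We also supply the stability estimate left open in \cite[Remark~3.7]{LL}.
\end{itemize}

Section~2 sets out the variational problem and the hypotheses. Section~3 treats stability and the regularity of the residual along characteristics, and Section~4 describes the discretization. The main theorem is in Section~5, and Section~6 gives the lower bounds. Section~7 lists what remains open. Appendix~\ref{app} contains the technical proofs.

\medskip
\noindent\textbf{Notation and Function Spaces.}
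We write $\nu=\rho_0\,dx/M$, $\nu(g)=\int g\,d\nu$ and $\|g\|=\|g\|_{L^2(\nu)}$. Vectors and tensors carry the Euclidean norm, and $\|g\|_{W^{k,\infty}}=\max_{i\le k}\|\nabla^ig\|_{L^\infty}$. Densities are extended by zero in convolutions. The constants $C,c>0$ may depend on $d$, $T$, and the data and bounds fixed in Section~2. They do not depend on $N$, $\Delta t$, $\delta$, the regularization length $\varepsilon$, the velocity field, or the number of network parameters.

\section{Variational Formulation}

Fix $T>0$, an integer $s\ge1$, and numbers $\alpha\in[0,d)$ and $\varepsilon\in[0,1]$. Put
\[
K=\nabla W,\qquad \psi(z)=(|z|+\varepsilon)^{-\alpha},\qquad \beta=\min\{s,d-\alpha\},\qquad \Omega_0=\{x\in\Omega:\rho_0(x)>0\}.
\]
The next assumption is in force throughout.

\begin{assumption}\label{data}
The domain $\Omega$ is bounded and Lipschitz, and $\nabla V\in W^{s,\infty}_{\rm loc}(\R^d)$. The force $K$ is locally Lipschitz on $\R^d\setminus\{0\}$, and for every $R>0$,
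\begin{equation}\label{kernel}
|\nabla^kK(z)|\le C_R\,\psi(z)\,|z|^{-k},\qquad 0<|z|\le R,
\end{equation}
for $k=0,1$. One of the following holds.
\begin{itemize}
\item[(P)] (Positive density.) $H$ is smooth on $(0,\infty)$ with $H''>0$, and $\rho_0$ is the restriction to $\Omega$ of a function in $W^{s+1,\infty}(\R^d)$ with positive infimum.
\item[(F)] (Free boundary.) $H(\rho)=c_0\rho^m$ with $c_0>0$ and $m>1$, and $\Omega_0$ is a Lipschitz domain with $\overline{\Omega_0}\subset\Omega$. On $\Omega_0$, the function $H'(\rho_0)$ is comparable to $\dist(\cdot,\partial\Omega_0)$ and agrees with some $p_0\in W^{s+1,\infty}(\R^d)$.
\end{itemize}
\end{assumption}

We say that $K$ is \emph{of order $s+1$} if it lies in $W^{s+1,\infty}_{\rm loc}(\R^d\setminus\{0\})$ and \eqref{kernel} holds for all $k\le s+1$. Lipschitz forces have $\alpha=0$. The Newtonian force has $\alpha=d-1$ and $\varepsilon=0$, and is of every order.

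Fix $A>0$. Let $\V_s$ be the set of fields $v:[0,T]\times\R^d\to\R^d$ with $v\cdot\mathbf n=0$ on $\partial\Omega$ such that each $g\in\{v,\nabla v,\nabla(\nabla\cdot v)\}$ satisfies
\begin{equation}\label{class}
\|g(t,\cdot)\|_{W^{s,\infty}(\R^d)}\le A,\qquad |g(t,x)-g(t',x)|\le A|t-t'|.
\end{equation}
The fields are defined outside $\Omega$ because an Euler step may leave $\Omega$. The exact flow $X_t$ of $v$ maps $\Omega$ onto itself. The density $\rho_v(t)=(X_t)_\#\rho_0$ solves $\partial_t\rho+\nabla\cdot(\rho v)=0$. Onsager's principle leads to the loss \cite{LL}
\begin{equation}\label{LS}
L_S(v)=\int_0^T\!\!\int_\Omega|R_v|^2\rho_v\,dx\,dt,\qquad R_v=v+q_v+\nabla V+K*\rho_v,
\end{equation}
where $q_v=\nabla H'(\rho_v)$ is the generalized score.

We call $\rho^*=\rho_{v^*}$ a \emph{regular solution} if $v^*\in\V_1$ and $L_S(v^*)=0$. For $A$ large, this includes positive solutions of \eqref{pde} that are smooth up to the boundary. It also includes Barenblatt solutions, started at a positive time, whose supports stay away from $\partial\Omega$.

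\begin{remark}[The setting of Li and Liu]\label{setting}
Theorem~5.2 of \cite{LL} concerns case (P) with the entropy, $\alpha=0$ and $s=1$. For $s=1$, condition \eqref{class} says that the coefficients of the characteristic system are bounded and Lipschitz. This is the regularity required in \cite[Assumption~5.1 and Lemma~A.4]{LL} and in the proof of that lemma.
\end{remark}

\section{Theoretical Foundations}

\subsection{Control of the density error}
The first result shows that the loss controls the error in the solution.

\begin{theorem}\label{stab}
Let $\rho^*$ be a regular solution with score $q^*$, and let $v\in\V_1$. In case \textup{(P)},
\begin{equation}\label{stabP}
\sup_{t\le T}\|\rho_v-\rho^*\|_{L^2(\Omega)}^2+\int_0^T\Big(\|q_v-q^*\|_{L^2(\Omega)}^2+\|v-v^*\|_{L^2(\Omega)}^2\Big)dt\le CL_S(v),
\end{equation}
and $\sup_{t\le T}D_{KL}(\rho_v\|\rho^*)\le CL_S(v)$.

In case \textup{(F)}, suppose that $K\in W^{1,1}_{\rm loc}(\R^d)$ or that $K$ is a multiple of $z/|z|^d$. Then, with a constant that also depends on $K$,
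\begin{equation}\label{stabF}
\sup_{t\le T}\|\rho_v-\rho^*\|_{\dot H^{-1}(\R^d)}^2+\int_0^T\|\rho_v-\rho^*\|_{L^{m+1}(\Omega)}^{m+1}dt\le C_KL_S(v).
\end{equation}
\end{theorem}

The proof adds a residual to two known arguments: the relative energy calculation (see \cite{LT}) and the $\dot H^{-1}$ uniqueness argument of \cite{BS,BRB}. The condition $K\in W^{1,1}_{\rm loc}$ is automatic when $\alpha<d-1$.

\subsection{The residual along particle paths}
For $a\in\Omega_0$ put $\rho_t(a)=\rho_v(t,X_t(a))$ and $q_t(a)=q_v(t,X_t(a))$. Differentiating the continuity equation gives \cite[(3.7)--(3.8)]{LL}
\begin{equation}\label{ode}
\begin{aligned}
\dot X_t&=v,\qquad \dot\rho_t=-\rho_t\nabla\cdot v,\\
\dot q_t&=-(\nabla v)^\top q_t-\rho_tH''(\rho_t)\nabla(\nabla\cdot v)-\Big(1+\frac{\rho_tH'''(\rho_t)}{H''(\rho_t)}\Big)(\nabla\cdot v)\,q_t,
\end{aligned}
\end{equation}
with $v$ and its derivatives evaluated at $(t,X_t)$. For a map $Y$ write $K_Y(a,b)=K(Y(a)-Y(b))$. The residual carried by the particle with label $a$ is
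\begin{equation}\label{ft}
f_t(a)=v(t,X_t(a))+q_t(a)+\nabla V(X_t(a))+M\int K_{X_t}(a,b)\,d\nu(b),
\end{equation}
and
\begin{equation}\label{LSlag}
L_S(v)=M\int_0^T\|f_t\|^2dt.
\end{equation}
In these coordinates the measure $\nu$ is the same for all fields, and the kernel is singular only on the diagonal $a=b$.

\begin{lemma}\label{reg}
Let $v\in\V_s$.
\begin{itemize}
\item[(i)] $f_t$ extends continuously to $\overline{\Omega_0}$, with $|f_t|\le C$ and $|f_t-f_{t'}|\le C|t-t'|$.
\item[(ii)] Let $K$ be of order $s+1$. For all $t\le T$, $a_0\in\Omega_0$ and $0<r\le\sqrt d$, there is a polynomial $p$ of degree at most $s$ with $|f_t-p|\le Cr^\beta$ on $B(a_0,r)\cap\Omega_0$.
\end{itemize}
\end{lemma}

\section{Neural/Particle Discretization}

We use the discrete loss of \cite{LL} without modification. Let $\Delta t=T/N_t$ and $t_j=j\Delta t$. Let $(\tilde X_j,\tilde\rho_j,\tilde q_j)(a)$ be the forward Euler approximation of \eqref{ode}, started from $(a,\rho_0(a),\nabla H'(\rho_0)(a))$. In particular,
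\[
\tilde X_{j+1}(a)=\tilde X_j(a)+\Delta t\,v(t_j,\tilde X_j(a)),
\]
which defines $\tilde X_j$ on all of $\R^d$. Draw $a_1,\dots,a_N$ independently from $\nu$, and set
\[
\nu_N=\frac1N\sum_{n=1}^N\delta_{a_n},\qquad \|g\|_N=\|g\|_{L^2(\nu_N)}.
\]
As in \cite{LL}, self-interaction is omitted. The discrete residuals and the discrete loss are
\begin{align}
R_j^n&=v(t_j,\tilde X_j(a_n))+\tilde q_j(a_n)+\nabla V(\tilde X_j(a_n))+\frac MN\sum_{i\ne n}K_{\tilde X_j}(a_n,a_i),\label{Rjn}\\
L_D(v)&=\frac MN\sum_{n=1}^N\sum_{j=0}^{N_t-1}|R_j^n|^2\Delta t.\label{LD}
\end{align}
We measure the sampling error in the force by
\begin{equation}\label{xi}
\xi_j^n=\frac1N\sum_{i\ne n}K_{\tilde X_j}(a_n,a_i)-\int K_{\tilde X_j}(a_n,b)\,d\nu(b),\qquad
\Xi(v)^2=\frac1N\sum_{n,j}|\xi_j^n|^2\Delta t.
\end{equation}
The singularity of $K$ causes no loss of accuracy in time.

\begin{lemma}\label{euler}
If $v\in\V_1$ and $2dA\Delta t\le1$, then $|R_j^n-f_{t_j}(a_n)-M\xi_j^n|\le C\Delta t$ for all $n$ and $j$.
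\end{lemma}

\section{Error Analysis}

Let $\{v_\theta\}_{\theta\in\Theta}$ be a nonrandom family of fields, such as neural networks. Write $L_S(\theta)=L_S(v_\theta)$ and $L_D(\theta)=L_D(v_\theta)$. For a trained parameter $\theta_k\in\Theta$, we define as in \cite{LL}
\[
\eapp=\inf_{\theta\in\Theta}L_S(\theta),\qquad \eopt=L_D(\theta_k)-\inf_{\theta\in\Theta}L_D(\theta).
\]

\begin{assumption}\label{train}
We have $N\ge2$, $2dA\Delta t\le1$, and $v_\theta\in\V_s$ for every $\theta\in\Theta$. One of the following holds.
\begin{itemize}
\item[(a)] (Independent batch.) $\theta_k$ is independent of $a_1,\dots,a_N$. Here $s=1$ is enough.
\item[(b)] (Training batch.) $K$ is of order $s+1$, and $\theta_k$ may depend on $a_1,\dots,a_N$ in any way.
\end{itemize}
\end{assumption}

The estimate involves two rates, one for the singularity and one for uniformity over $\V_s$:
\[
\sigma_N=\frac1{\sqrt N}\begin{cases}1,&\alpha<d/2,\\ \sqrt{\log N},&\alpha=d/2,\\ (\varepsilon+N^{-2/d})^{d/2-\alpha},&\alpha>d/2,\end{cases}
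\qquad
\Lambda_N=\begin{cases}N^{-1/2},&\beta>d/2,\\ N^{-1/2}\log N,&\beta=d/2,\\ N^{-\beta/d},&\beta<d/2.\end{cases}
\]
Set $r_N=\sigma_N$ in case (a) and $r_N=\sigma_N+\Lambda_N$ in case (b). Set $c_\delta=\sqrt{\log(2/\delta)}$ if $\alpha=0$, and $c_\delta=1/\delta$ if $\alpha>0$.

\begin{theorem}\label{main}
Let Assumptions \ref{data} and \ref{train} hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{oracle}
\sqrt{L_S(\theta_k)}\le\sqrt{\eapp+\eopt}+C(c_\delta r_N+\Delta t).
\end{equation}
On the same event, the inequality
\begin{equation}\label{compare}
\big|\sqrt{L_S(v)}-\sqrt{L_D(v)}\big|\le C(c_\delta r_N+\Delta t)
\end{equation}
holds for $v=v_{\theta_k}$ in case \textup{(a)}, and for all $v\in\V_s$ in case \textup{(b)}. If there is a regular solution, then
\begin{equation}\label{best}
\eapp\le C\inf_{\theta\in\Theta}\int_0^T\|v_\theta-v^*\|_{H^2(\Omega)}^2dt.
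\end{equation}
\end{theorem}

\begin{remark}[Comparison with \eqref{old}]
In the setting of Remark~\ref{setting}, case (a) gives \eqref{new}. Squaring it shows that for every $\eta\in(0,1]$,
\[
L_S(\theta_k)\le(1+\eta)(\eapp+\eopt)+\frac C\eta\Big(\frac{\log(2/\delta)}N+\Delta t^2\Big).
\]
Estimate \eqref{old} also follows, with coefficient one. Indeed, $L_S\le C$ by Lemma~\ref{reg}, and $x-y\le2\sqrt x\,(\sqrt x-\sqrt y)$ for $x,y\ge0$. The restriction on $\Delta t$ costs nothing, since \eqref{new} follows from $L_S\le C$ when $2dA\Delta t>1$.
\end{remark}

\begin{remark}[Singular kernels]
For $\varepsilon=0$, and with $s>d/2$ in case (b), the sampling contribution $r_N^2$ to the loss has the following order.
\begin{center}
\begin{tabular}{llll}
\toprule
Singularity & Newtonian kernel & Independent batch & Training batch\\
\midrule
$\alpha<d/2$ & $d=1$ & $N^{-1}$ & $N^{-1}$\\
$\alpha=d/2$ & $d=2$ & $N^{-1}\log N$ & $N^{-1}\log^2N$\\
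$d/2<\alpha<3d/4$ & $d=3$ & $N^{4\alpha/d-3}$ & $N^{4\alpha/d-3}$\\
\bottomrule
\end{tabular}
\end{center}
For $\alpha\ge3d/4$ the bound does not tend to zero. Proposition~\ref{low3} shows that the method then fails.

Regularization restores convergence. Suppose that $K(z)=\chi z/|z|^d$ is replaced in the algorithm by $K_\varepsilon(z)=\chi z/(|z|^2+\varepsilon^2)^{d/2}$. By homogeneity in $(z,\varepsilon)$, the kernel $K_\varepsilon$ satisfies \eqref{kernel} for every $k$, with $\alpha=d-1$ and constants independent of $\varepsilon$. Scaling gives $\|K-K_\varepsilon\|_{L^1(\R^d)}=C\varepsilon$. Since $\rho_v\le C$, changing the kernel changes $\sqrt{L_S(v)}$ by at most $C\varepsilon$. Hence \eqref{oracle} holds for the loss of the \emph{unregularized} equation with an extra term $C\varepsilon$. For $d\ge3$, the choice $\varepsilon=N^{-1/d}$ gives a loss error $N^{-2/d}+\Delta t^2$ in both cases, already for $s=1$.
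\end{remark}

Theorems~\ref{stab} and~\ref{main} together give an error bound for the computed solution.

\begin{corollary}[Density and velocity errors]\label{cor}
Under the hypotheses of these two theorems, with probability at least $1-\delta$, the errors of $v=v_{\theta_k}$ listed in Theorem~\ref{stab} are bounded by a constant times
\[
\inf_{\theta\in\Theta}\int_0^T\|v_\theta-v^*\|_{H^2(\Omega)}^2dt+\eopt+c_\delta^2r_N^2+\Delta t^2.
\]
\end{corollary}

Theorem~\ref{main} rests on three lemmas, proved in Appendix~\ref{app}. The first concerns approximation.

\begin{lemma}\label{approx}
If $\rho^*$ is a regular solution and $v\in\V_1$, then $L_S(v)\le C\int_0^T\|v-v^*\|_{H^2(\Omega)}^2dt$.
\end{lemma}

The second compares the empirical and exact norms themselves, rather than their squares. This is the source of the faster rate.

\begin{lemma}\label{norms}
Each of the following holds with probability at least $1-\delta$.
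\begin{itemize}
\item[(a)] For a fixed measurable $f$ with $|f|\le1$, we have $\big|\|f\|_N-\|f\|\big|\le C\sqrt{\log(2/\delta)/N}$.
\item[(b)] Let $\mathcal F$ consist of the continuous $f:\overline{\Omega_0}\to\R^d$ with $|f|\le1$ and the following property: on each set $B(a_0,r)\cap\Omega_0$, with $a_0\in\Omega_0$ and $0<r\le\sqrt d$, the function $f$ is uniformly within $r^\beta$ of a polynomial of degree at most $s$. Then
\[
\sup_{f\in\mathcal F}\big|\|f\|_N-\|f\|\big|\le C\Big(\Lambda_N+\sqrt{\frac{\log(2/\delta)}N}\Big).
\]
\end{itemize}
\end{lemma}

The third controls the empirical force.

\begin{lemma}\label{force}
Let $2dA\Delta t\le1$. Each of the following holds with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] For a fixed $v\in\V_1$, we have $\Xi(v)\le Cc_\delta\sigma_N$.
\item[(b)] If $K$ is of order $s+1$, then $\sup_{v\in\V_s}\Xi(v)\le Cc_\delta(\sigma_N+\Lambda_N)$.
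\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
For $v\in\V_s$ let $\phi_v(a)=(\sum_j|f_{t_j}(a)|^2\Delta t)^{1/2}$. Apply the triangle inequality in $L^2(dt\,d\nu)$, using \eqref{LSlag} and Lemma~\ref{reg}(i). Apply it also in the discrete norm that defines $L_D$, using Lemma~\ref{euler}. This gives
\[
\big|\sqrt{L_S(v)}-\sqrt M\|\phi_v\|\big|\le C\Delta t,\qquad
\big|\sqrt{L_D(v)}-\sqrt M\|\phi_v\|_N\big|\le C(\Delta t+\Xi(v)).
\]
Therefore
\begin{equation}\label{split}
\big|\sqrt{L_S(v)}-\sqrt{L_D(v)}\big|\le C\Big(\Delta t+\Xi(v)+\big|\|\phi_v\|_N-\|\phi_v\|\big|\Big).
\end{equation}
Choose a nonrandom $\theta'\in\Theta$ with $\sqrt{L_S(\theta')}\le\sqrt{\eapp}+\Delta t$.

In case (a), condition on $\theta_k$. Since $\phi_v\le C$, Lemmas~\ref{norms}(a) and~\ref{force}(a) apply to $v_{\theta_k}$ and to $v_{\theta'}$. Using them with $\delta/4$ gives \eqref{compare} for both fields.

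In case (b), Lemma~\ref{reg} shows that $f_t/C\in\mathcal F$ for all $t$ and all $v\in\V_s$. The triangle inequality in the index $j$ gives
\[
\big|\|\phi_v\|_N-\|\phi_v\|\big|\le\sqrt T\max_j\big|\|f_{t_j}\|_N-\|f_{t_j}\|\big|.
\]
Thus \eqref{split} and Lemmas~\ref{norms}(b) and~\ref{force}(b), used with $\delta/2$, give \eqref{compare} on all of $\V_s$.

Let $e$ be the right-hand side of \eqref{compare}. In either case,
\begin{align*}
\sqrt{L_S(\theta_k)}&\le\sqrt{\eopt+L_D(\theta')}+e\\
&\le\sqrt{\eopt+(\sqrt{\eapp}+\Delta t+e)^2}+e\le\sqrt{\eopt+\eapp}+\Delta t+2e.
\end{align*}
This is \eqref{oracle}. Finally, \eqref{best} follows from Lemma~\ref{approx}.
\end{proof}

\section{Examples and Optimality}

In each example below $\rho_0$ is stationary, so $v^*=0$. We exhibit an inaccurate field that minimizes $L_D$ over a family containing $0$. For this family $\eapp=\eopt=0$, and the whole error comes from discretization. The lower bounds refer to the hypotheses of Theorem~\ref{main}, not to a particular network architecture. We assume $N,N_t\ge2$ and $2dA\Delta t\le1$.

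The first example lies in the setting of \cite{LL}. It shows that \eqref{new} is optimal in $N$ and $\Delta t$ and, on taking $\kappa$ proportional to $\log(1/\delta)$, in $\delta$.

\begin{proposition}[Quadratic interaction]\label{low1}
Let $\Omega=(-1,1)^d$, $\rho_0=2^{-d}$, $H(\rho)=\rho\log\rho-\rho$ and $W(x)=-V(x)=|x|^2/2$. For every integer $1\le\kappa\le N$ there is a nonrandom $v\in\V_s$ such that
\[
L_S(v)\ge c\Big(\frac\kappa N+\Delta t^2\Big),\qquad \PP\big(L_D(v)<L_D(0)\big)\ge14^{-\kappa}.
\]
\end{proposition}

The second shows that on the training batch the order $N^{-2s/d}$ is optimal for $s<d/2$. It uses the classical device of hiding bumps between the sample points; see \cite{Novak}.

\begin{proposition}[Heat equation]\label{low2}
Let $\Omega$, $\rho_0$ and $H$ be as above, and let $V=W=0$. For every choice of $a_1,\dots,a_N\in\Omega$ there is $v\in\V_s$ with $L_D(v)=0$ and $L_S(v)\ge cN^{-2s/d}$.
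\end{proposition}

The third identifies the threshold $3d/4$. The closest two particles are about $N^{-2/d}$ apart and contribute about $N^{4\alpha/d-3}$ to $L_D$. When this is not small, the discrete loss can favor a wrong field because it pulls the pair apart.

\begin{proposition}[Riesz forces]\label{low3}
Let $K(z)=\pm z/|z|^{\alpha+1}$ with $d/2<\alpha<d$, and suppose $L_S(0)=0$. There are $c>0$ and $w\in\V_s$ with $L_S(w)>0$, both independent of $N$ and $\Delta t$, such that
\[
\PP\big(L_D(0)\ge cN^{4\alpha/d-3}\big)\ge c,
\]
and, if $\alpha\ge3d/4$,
\[
\PP\big(L_D(w)<L_D(0)\big)\ge c.
\]
\end{proposition}

Such stationary data exist for all $\alpha$ and $s$. One may take $\Omega=B(0,2)$, $H(\rho)=\rho^{1+1/s}$, $\rho_0=(1-|x|^2)_+^s$ and $V=(1+1/s)|x|^2-W*\rho_0$. For the Newtonian kernel one may also take linear diffusion, the uniform density on a ball $\Omega$, and a quadratic $V$.

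\section{Conclusion and Outlook}

Comparing the square roots of the two losses gives the optimal discretization error of variational neural transport for Lipschitz forces. In Lagrangian coordinates the comparison extends to nonlinear diffusion, free boundaries, singular forces and fields that depend on the sample.

As in \cite{LL}, the derivative bounds on the networks are a hypothesis, and we do not estimate $\eopt$ for a specific optimizer. The constants depend on $d$ and $T$. We do not know whether the logarithms at $\alpha=d/2$ or $s=d/2$ are necessary in \eqref{oracle}. For $d/2<\alpha<3d/4$, Proposition~\ref{low3} shows that $\sigma_N$ is optimal in \eqref{compare}, but exact minimizers might converge faster than \eqref{oracle} indicates.

\appendix
\section{Technical Proofs}\label{app}

We use two concentration inequalities. Write $\D=\nu_N-\nu$.

\emph{Talagrand's inequality} \cite{Massart}. Let $S=\sup_g|\D(g)|$ over a countable class of functions with $|g|\le b$ and $\nu(g^2)\le1$. For every $x>0$, with probability at least $1-e^{-x}$,
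\begin{equation}\label{tal}
S\le C_0\big(\E S+\sqrt{x/N}+bx/N\big),
\end{equation}
where $C_0$ is universal.

\emph{McDiarmid's inequality} \cite{McD}. Suppose that a function $\Gamma$ of at most $N$ independent variables changes by at most $b$ when one variable is changed. Then $\PP(\Gamma>\E\Gamma+u)\le\exp(-2u^2/(Nb^2))$ for $u>0$.

All suprema below can be taken over countable dense subsets. For $\mathcal F$ we use uniform convergence. For $\V_s$ we use locally uniform convergence of $v$, $\nabla v$ and $\nabla(\nabla\cdot v)$.

\subsection*{Proof of Theorem \ref{stab}}
Write $\rho=\rho_v$, $q=q_v$, $R=R_v$, $u=\rho-\rho^*$ and $P(\rho)=\rho H'(\rho)-H(\rho)$. Then $P'(\rho)=\rho H''(\rho)$ and $\rho q=\nabla P(\rho)$.

\emph{Case} (P). By \eqref{ode}, both densities are Lipschitz and take values in a fixed compact subset of $(0,\infty)$. Hence $h=H(\rho)-H(\rho^*)-H'(\rho^*)u$ is comparable to $u^2$. The two continuity equations give
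\[
\frac d{dt}\int_\Omega h=\int_\Omega\rho v\cdot(q-q^*)+\int_\Omega u\big(v^*\cdot q^*+P'(\rho^*)\nabla\cdot v^*\big).
\]
We have $\rho(q-q^*)+uq^*=\nabla(P(\rho)-P(\rho^*))$ and $v^*\cdot\mathbf n=0$. So the right-hand side equals
\[
\int_\Omega\rho(v-v^*)\cdot(q-q^*)-\int_\Omega\big(P(\rho)-P(\rho^*)-P'(\rho^*)u\big)\nabla\cdot v^*.
\]
The last integral is at most $C\int h$ in absolute value. Since $R_{v^*}=0$,
\begin{equation}\label{vdiff}
v-v^*=R-(q-q^*)-K*u.
\end{equation}
Young's inequality gives $\|K*u\|_{L^2(\Omega)}\le C\|u\|_{L^2(\Omega)}$, because $\alpha<d$. It follows that
\[
\frac d{dt}\int_\Omega h+\frac12\int_\Omega\rho|q-q^*|^2\le\int_\Omega\rho|R|^2+C\int_\Omega h.
\]
Gr\"onwall's inequality and \eqref{vdiff} give \eqref{stabP}. The KL bound follows from $D_{KL}(\rho\|\rho^*)\le\int u^2/\rho^*$.

\emph{Case} (F). Here constants may depend on $K$. After extension by zero, the densities are bounded, and $P(\rho)$, $P(\rho^*)$ are Lipschitz on $\R^d$. Let $\mathbf j=\rho v-\rho^*v^*$ and $E=\nabla(-\Delta)^{-1}u$. Then $E(t)$ is the $L^2$ projection of $\int_0^t\mathbf j$ onto gradient fields. Also $E(t)\in H^1$, $\nabla\cdot E=-u$ and $\|E\|_{L^2}=\|u\|_{\dot H^{-1}}$. Consequently
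\[
\frac12\frac d{dt}\|E\|_{L^2}^2=\int E\cdot\mathbf j,\qquad
\mathbf j=\rho R-\nabla(P(\rho)-P(\rho^*))-ub^*-\rho\,K*u,
\]
where $b^*=\nabla V+K*\rho^*$.

We claim that $b^*$ is locally Lipschitz, uniformly in $t$, and that $\|K*u\|_{L^2(\Omega)}\le C\|E\|_{L^2}$. If $K\in W^{1,1}_{\rm loc}$, cut $K$ off outside a large ball. Both claims then follow by placing the derivative on $K$ and using Young's inequality. In the Newtonian case $K*u$ is a multiple of $E$, and the Schauder estimate applies to the compactly supported H\"older continuous density $\rho^*$.

Cut $b^*$ off outside a neighborhood of $\overline\Omega$. Since $E$ is a gradient, $-uE=\nabla\cdot(E\otimes E)-\frac12\nabla|E|^2$. Hence $|\int uE\cdot b^*|\le C\|E\|_{L^2}^2$. Finally,
\[
\int E\cdot\nabla(P(\rho)-P(\rho^*))=\int u\,(P(\rho)-P(\rho^*))\ge c_0(m-1)\int|u|^{m+1}.
\]
Thus $\frac d{dt}\|E\|_{L^2}^2+c\int|u|^{m+1}\le\int\rho|R|^2+C\|E\|_{L^2}^2$, and Gr\"onwall's inequality gives \eqref{stabF}. \qed

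\subsection*{Proof of Lemmas \ref{reg} and \ref{euler}}
Statements about the Euler scheme assume $2dA\Delta t\le1$.

\emph{Step 1. The characteristic system.}
Write $\rho_t(a)=\lambda_t(a)\rho_0(a)$ and $J_t=\nabla X_t$. Then $Z=(X,J,\lambda,q)$ solves a system $\dot Z=F_v(t,a,Z)$. It consists of the equations for $X$ and $q$ in \eqref{ode}, together with $\dot J=(\nabla v)J$ and $\dot\lambda=-\lambda\nabla\cdot v$. Its Euler approximation is $\tilde Z_j=(\tilde X_j,\nabla\tilde X_j,\tilde\rho_j/\rho_0,\tilde q_j)$.

Both the exact and the discrete $\lambda$ stay in a fixed compact interval in $(0,\infty)$, because $\Delta t|\nabla\cdot v|\le1/2$. On this interval the coefficients $\rho H''(\rho)$ and $1+\rho H'''(\rho)/H''(\rho)$, at $\rho=\lambda\rho_0(a)$, are bounded and Lipschitz in $\lambda$, uniformly in $a\in\Omega_0$. This is clear in case (P). In case (F) they equal $(m-1)\lambda^{m-1}p_0(a)$ and $m-1$.

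The equations for $J$ and $q$ are thus affine with bounded coefficients. So $J$, $q$ and their discrete versions are bounded. By \eqref{class}, $F_v$ is bounded and Lipschitz in $(t,Z)$ on a convex set containing all these trajectories. The local Euler error is $O(\Delta t^2)$, and the discrete Gr\"onwall inequality gives
\begin{equation}\label{Zerr}
|\tilde Z_j-Z_{t_j}|\le C\Delta t,\qquad |Z_t-Z_{t'}|\le C|t-t'|.
\end{equation}
For the closed subsystem $(X,J)$ these bounds hold for every $a\in\R^d$. Therefore
\begin{equation}\label{Liperr}
\Lip(\tilde X_j-X_{t_j})\le C\Delta t,\qquad \Lip(X_t-X_{t'})\le C|t-t'|.
\end{equation}

\emph{Step 2. The transported kernel.}
Let $Y,Y'$ be maps of the form $X_t$ or $\tilde X_j$, possibly for different fields in $\V_s$. One Euler step changes distances by a factor in $[1-A\Delta t,1+A\Delta t]$, and Gr\"onwall's inequality applies to the exact flow. Hence
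\begin{equation}\label{bilip}
c|a-b|\le|Y(a)-Y(b)|\le C|a-b|.
\end{equation}
For $0<|z|\le|z'|\le R$ we have $|K(z)-K(z')|\le C\psi(z)|z-z'|/|z|$. To see this, use \eqref{kernel} with $k=1$ if $|z-z'|\le|z|/2$, and with $k=0$ otherwise. So, for $a\ne b$ in a fixed ball,
\begin{equation}\label{Kdiff}
\begin{aligned}
|K_Y(a,b)|&\le C\psi(a-b),\\
|K_Y(a,b)-K_{Y'}(a,b)|&\le C\psi(a-b)\,\frac{|(Y-Y')(a)-(Y-Y')(b)|}{|a-b|}.
\end{aligned}
\end{equation}
For $1\le k\le s+1$, the derivative $\nabla^kY$ satisfies a linear differential or difference equation with coefficient $\nabla v$. Its source is a polynomial in lower derivatives of $Y$, with bounded coefficients. Induction gives $|\nabla^kY|\le C$. If $K$ is of order $s+1$, the chain rule and \eqref{bilip} then give
\begin{equation}\label{Kder}
|\nabla_a^kK_Y(a,b)|+|\nabla_b^kK_Y(a,b)|\le C\psi(a-b)|a-b|^{-k},\qquad k\le s+1.
\end{equation}
We also record that, for fixed $R$ and all $r>0$,
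\begin{equation}\label{integral}
\int_{|z|\le R}\psi(z)\min\{1,r/|z|\}^{s+1}dz\le Cr^\beta.
\end{equation}
This follows by scaling, since $\psi(z)\le C|z|^{\beta-d}$ on this ball and $0<\beta<s+1$.

\emph{Step 3. Time discretization.}
The function $\psi$ is locally integrable, uniformly in $\varepsilon$, and $\rho_0$ is bounded. So \eqref{Zerr}, \eqref{Liperr} and \eqref{Kdiff} give the two bounds in Lemma~\ref{reg}(i). Next, $R_j^n-M\xi_j^n$ is the expression \eqref{ft} at $(t_j,a_n)$, with $(X_{t_j},q_{t_j})$ replaced by $(\tilde X_j,\tilde q_j)$. The same three estimates prove Lemma~\ref{euler}.

\emph{Step 4. Spatial regularity.}
Let $\Pi(a,\lambda)=H'(\lambda\rho_0(a))$ in case (P), using the positive extension of $\rho_0$. Let $\Pi(a,\lambda)=\lambda^{m-1}p_0(a)$ in case (F). Then
\[
q_t=J_t^{-\top}\nabla_a\big[\Pi(a,\lambda_t(a))\big],\qquad \lambda_t=\exp\Big(-\int_0^t\nabla\cdot v(\tau,X_\tau)\,d\tau\Big).
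\]
By \eqref{class}, $\lambda_t$ is bounded in $W^{s+1,\infty}(\R^d)$. Hence the first three terms of \eqref{ft} extend to functions bounded in $W^{s,\infty}$ on any fixed ball. On $B(a_0,r)$, their Taylor polynomials of degree $s-1$ have error at most $Cr^s\le Cr^\beta$.

The last term of \eqref{ft} is $(K*\rho_v)\circ X_t$. It is continuous, because $K\in L^1_{\rm loc}$ and $\rho_v$ is bounded. This completes part (i). For part (ii), let $a\in B(a_0,r)$. The region $|b-a_0|<2r$ contributes at most $Cr^{d-\alpha}\le Cr^\beta$ to the integral. For the other $b$, replace $K_{X_t}(\cdot,b)$ by its Taylor polynomial of degree $s$ at $a_0$. By \eqref{Kder} and \eqref{integral}, the integrated error is at most $Cr^\beta$. \qed

\subsection*{Proof of Lemma \ref{approx}}
A star marks quantities associated with $v^*$. Let $e(t,a)$ be the value of
\[
|v-v^*|+|\nabla(v-v^*)|+|\nabla(\nabla\cdot(v-v^*))|
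\]
at $(t,X_t^*(a))$. A change of variables gives $\|e(t)\|_{L^2(\Omega_0)}\le C\|(v-v^*)(t)\|_{H^2(\Omega)}$. By Step 1 above,
\[
|F_v(t,a,Z_t)-F_{v^*}(t,a,Z_t^*)|\le C|Z_t-Z_t^*|+Ce(t,a).
\]
Thus $|Z_t-Z_t^*|\le C\bar e$ on $\Omega_0$, where $\bar e=\int_0^Te\,dt$. The first three terms of \eqref{ft} therefore differ from their starred versions by at most $C(e+\bar e)$.

Since $\Omega_0$ is Lipschitz, the restriction of $X_t-X_t^*$ to $\Omega_0$ has an extension $U\in H^1(\R^d)$ with $\|U\|_{H^1}\le C\|\bar e\|_{L^2(\Omega_0)}$. By \eqref{Kdiff} and Minkowski's inequality, the difference of the nonlocal terms has $L^2(\Omega_0)$ norm at most
\[
C\int_{|z|\le\operatorname{diam}\Omega}|z|^{-\alpha-1}\|U-U(\cdot-z)\|_{L^2(\R^d)}dz\le C\|\nabla U\|_{L^2(\R^d)}.
\]
Since $f_t^*=0$, we obtain $\|f_t\|\le C(\|e(t)\|_{L^2(\Omega_0)}+\|\bar e\|_{L^2(\Omega_0)})$. Squaring and using \eqref{LSlag} proves the lemma. \qed

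\subsection*{Proof of Lemma \ref{norms}}
We use an elementary implication for nonnegative numbers:
\begin{equation}\label{root}
|x^2-y^2|\le py+p'^2\quad\Longrightarrow\quad|x-y|\le p+p'.
\end{equation}
Indeed, if $|x-y|>p'$, divide by $x+y$, which is at least $\max\{y,p'\}$.

\emph{Step 1. Reduction to a second moment.}
For a class of functions bounded by $1$, let $G=\sup_f|\|f\|_N-\|f\||$. Suppose that $\E G^2\le\Lambda^2$. Put $x=\log(2/\delta)$, $\tau=\Lambda+\sqrt{x/N}$ and
\[
g_f=\frac{|f|^2}{\|f\|+\tau}.
\]
Then $0\le g_f\le1/\tau$, $\nu(g_f^2)\le1$ and $|\D(g_f)|\le2G+G^2/\tau$. In particular $\E\sup_f|\D(g_f)|\le3\Lambda$. By \eqref{tal}, with probability at least $1-\delta$,
\[
\big|\|f\|_N^2-\|f\|^2\big|\le C\tau(\|f\|+\tau)\qquad\text{for all }f.
\]
Then $G\le C\tau$ by \eqref{root}.

For a single $f$ with $\|f\|>0$ we have $G\le|\D(|f|^2)|/\|f\|$, so $\E G^2\le1/N$. If $\|f\|=0$, then $G=0$ almost surely. This proves (a). For (b) it remains to show that $\E G^2\le C\Lambda_N^2$.

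\emph{Step 2. Local projections.}
For $\ell\ge0$ let $\mathcal Q_\ell$ be the set of half-open dyadic cubes of side $2^{-\ell}$ that meet $\Omega_0$. It has at most $C2^{\ell d}$ elements. For $Q\in\mathcal Q_\ell$, let $B_Q\supset Q$ be a ball of radius $\sqrt d\,2^{-\ell}$ centered at a point of $Q\cap\Omega_0$. At each level these balls have bounded overlap.

Because $\Omega_0$ is Lipschitz, $B_Q\cap\Omega_0$ contains a ball of radius $c2^{-\ell}$. Let $B'$ be the concentric ball of half that radius. Then $\inf_{B'}\rho_0\ge c\sup_{B_Q\cap\Omega_0}\rho_0$. In case (P) this is clear. In case (F) it holds because $\dist(\cdot,\partial\Omega_0)$ is at least $c2^{-\ell}$ on $B'$ and varies by at most $C2^{-\ell}$ on $B_Q$. Equivalence of norms on polynomials of degree at most $s$ now gives
\begin{equation}\label{nik}
\sup_{B_Q}|p|^2\le\frac C{|B'|}\int_{B'}|p|^2dx\le\frac C{\nu(B_Q)}\int_{B_Q}|p|^2d\nu.
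\end{equation}

Let $\pi_Q$ be the orthogonal projection onto these polynomials in $L^2(B_Q,\nu)$. Put $S_\ell f=\sum_{Q\in\mathcal Q_\ell}\one_Q\pi_Qf$ and $S_{-1}f=0$. By \eqref{nik}, $\pi_Q$ is bounded in the uniform norm, and it reproduces polynomials. This gives the first two bounds below, on $\Omega_0$ and for $f\in\mathcal F$. Orthogonality and bounded overlap give the third:
\begin{equation}\label{Sl}
|S_\ell f|\le C,\qquad |f-S_\ell f|\le C2^{-\ell\beta},\qquad \|S_\ell f\|\le C\|f\|.
\end{equation}

\emph{Step 3. Decomposition of the square.}
Let $\ell_*=\lfloor d^{-1}\log_2N\rfloor$. Summing a geometric series shows that
\begin{equation}\label{geom}
2^{-\ell_*\beta}+\frac1{\sqrt N}\sum_{\ell=0}^{\ell_*}2^{\ell(d/2-\beta)}\le C\Lambda_N.
\end{equation}
Write $|S_{\ell_*}f|^2=\sum_{\ell=0}^{\ell_*}g_\ell$, where
\[
g_\ell=(S_\ell f-S_{\ell-1}f)\cdot(S_\ell f+S_{\ell-1}f).
\]
Estimate the first factor uniformly and the second in $L^2(\nu)$. By \eqref{Sl}, $\|g_\ell\|\le C2^{-\ell\beta}\|f\|$.

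The function $g_\ell$ is a piecewise polynomial of degree at most $2s$ on $\mathcal Q_\ell$. Let $(e_i)$ be an $L^2(\nu)$-orthonormal basis of the space of such functions, and put $\zeta_\ell=(\sum_i\D(e_i)^2)^{1/2}$. Then $|\D(g_\ell)|\le\zeta_\ell\|g_\ell\|$ and $\E\zeta_\ell^2\le C2^{\ell d}/N$. The random variable $\zeta=\sum_{\ell\le\ell_*}2^{-\ell\beta}\zeta_\ell$ does not depend on $f$. By Minkowski's inequality and \eqref{geom}, $\E\zeta^2\le C\Lambda_N^2$. For every $f\in\mathcal F$,
\[
\big|\|S_{\ell_*}f\|_N^2-\|S_{\ell_*}f\|^2\big|\le C\zeta\|f\|\le C\zeta\big(\|S_{\ell_*}f\|+\Lambda_N\big).
\]
Apply \eqref{root}, and then use $|f-S_{\ell_*}f|\le C\Lambda_N$. This gives $G\le C(\zeta+\Lambda_N)$, and hence $\E G^2\le C\Lambda_N^2$. \qed

\subsection*{Proof of Lemma \ref{force}}
In part (a) let $\Gamma_n=(\sum_j|\xi_j^n|^2\Delta t)^{1/2}$. In part (b) let $\Gamma_n$ be the supremum of this quantity over $\V_s$. It suffices to show that $N^{-1}\sum_n\Gamma_n^2\le Cc_\delta^2r_N^2$ with probability at least $1-\delta$.

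If $\alpha>0$, set $r_0=c_1(\delta/N^2)^{1/d}$ with $c_1\in(0,1]$. If $\alpha=0$, set $r_0=0$. Let $\mathcal G$ be the event that all distances between distinct labels are at least $r_0$. A union bound gives $\PP(\mathcal G^c)\le CN^2r_0^d\le\delta/2$ for a suitable fixed $c_1$.

Fix $n$, put $a=a_n$, and write $\E_n$ for expectation conditional on $a_n$. Define
\[
\D_n(g)=\frac1N\sum_{i\ne n}\big(g(a_i)-\nu(g)\big).
\]
For $g=K_{\tilde X_j}(a,\cdot)$ we have $\xi_j^n=\D_n(g)-\nu(g)/N$, and $|\nu(g)|/N\le C/N\le C\sigma_N$.

\emph{Step 1. One function.}
Let $g$ be determined by $a$, with $|g|\le C\psi(a-\cdot)$. We claim that
\begin{equation}\label{onefn}
\E_n\big[|\D_n(g)|^2\one_{\mathcal G}\big]\le C\delta^{-1}\sigma_N^2,
\end{equation}
where the factor $\delta^{-1}$ can be omitted if $\alpha=0$. On $\mathcal G$ no other label lies in $B(a,r_0)$. Removing this ball from $g$ and computing a variance, we bound the left-hand side by
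\[
\frac CN\int_{r_0\le|z|\le R}\psi^2dz+C\Big(\int_{|z|<r_0}\psi\,dz\Big)^2,\qquad R=1+\operatorname{diam}\Omega.
\]
Put $\eta=\varepsilon+N^{-2/d}$. The first integral is at most $C$ if $\alpha<d/2$. It is at most $C\log(R/r_0)\le C\delta^{-1}\log N$ if $\alpha=d/2$. If $\alpha>d/2$, it is at most $C(\varepsilon+r_0)^{d-2\alpha}\le C\delta^{-1}\eta^{d-2\alpha}$, because $\varepsilon+r_0\ge c_1\delta^{1/d}\eta$ and $\alpha<d$.

For the second integral, use $\psi\le\varepsilon^{-\alpha}$ if $\varepsilon\ge N^{-2/d}$, and $\psi\le|z|^{-\alpha}$ otherwise. It is then at most $CN^{-2}\eta^{-\alpha}\le CN^{-1}\eta^{d/2-\alpha}\le C\sigma_N$. This proves \eqref{onefn}. Summing over $j$ gives, in part (a),
\begin{equation}\label{Gamma}
\E_n\big[\Gamma_n^2\one_{\mathcal G}\big]\le C\delta^{-1}r_N^2,
\end{equation}
again without $\delta^{-1}$ if $\alpha=0$.

\emph{Step 2. All fields at once.}
We prove \eqref{Gamma} in part (b). Let $g=K_{\tilde X_j}(a,\cdot)$ for any $v\in\V_s$ and any $j$. Call $Q\in\mathcal Q_\ell$ \emph{far} if $\dist(a,Q)\ge2^{-\ell}$. On a far cube let $T_\ell g$ be the Taylor polynomial of $g$ of degree $s$ at the center $c_Q$. On the other cubes let $T_\ell g=0$, and put $T_{-1}g=0$. By \eqref{Kder}, on every cube of $\mathcal Q_\ell$,
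\[
|g-T_\ell g|\le C\Psi_\ell,\qquad \Psi_\ell(b):=\psi(a-b)\min\{1,2^{-\ell}/|a-b|\}^{s+1}.
\]

If a cube is not far, neither is its parent, so $T_\ell g-T_{\ell-1}g$ vanishes on it. On a far cube $Q$, this difference is a polynomial of degree at most $s$. It is bounded there by $C\Psi_\ell$. For $\ell\ge1$ this uses $\Psi_{\ell-1}\le C\Psi_\ell$, and for $\ell=0$ it uses $|g|\le C\Psi_0$. Moreover, $\Psi_\ell$ is comparable on $Q$ to its average. Expanding in scaled monomials gives
\[
|\D_n(T_\ell g-T_{\ell-1}g)|\le C\sum_{Q\text{ far}}\zeta_Q\,2^{\ell d}\!\int_Q\Psi_\ell\,db,\qquad
\zeta_Q=\sum_{|\iota|\le s}\Big|\D_n\big((2^\ell(\cdot-c_Q))^\iota\one_Q\big)\Big|.
\]
This bound does not depend on $v$ or $j$. We have $\E_n\zeta_Q^2\le C\nu(Q)/N\le C2^{-\ell d}/N$. By Minkowski's inequality and \eqref{integral}, the conditional root mean square of the bound is at most $CN^{-1/2}2^{\ell(d/2-\beta)}$.

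The remainder satisfies
\[
|\D_n(g-T_{\ell_*}g)|\le C\big(|\D_n(\Psi_{\ell_*})|+2\nu(\Psi_{\ell_*})\big).
\]
This bound is also independent of $v$ and $j$. Estimate \eqref{onefn} applies to $\Psi_{\ell_*}$, and $\nu(\Psi_{\ell_*})\le C2^{-\ell_*\beta}$ by \eqref{integral}. Summing over $\ell\le\ell_*$ and using \eqref{geom} proves \eqref{Gamma}.

\emph{Step 3. The probability bound.}
If $\alpha>0$, average \eqref{Gamma} over $n$ and apply Markov's inequality. Outside $\mathcal G^c$ and a further event of probability at most $\delta/2$, we get $N^{-1}\sum_n\Gamma_n^2\le C\delta^{-2}r_N^2$.

If $\alpha=0$, then $\E_n\Gamma_n\le Cr_N$. The kernel is bounded, so changing one $a_i$ with $i\ne n$ changes $\Gamma_n$ by at most $C/N$. By McDiarmid's inequality, $U_n=(\Gamma_n-Cr_N)_+$ satisfies $\E\exp(cNU_n^2)\le2$. Convexity of the exponential gives $\E\exp(c\sum_nU_n^2)\le2$. Hence $N^{-1}\sum_nU_n^2\le C\log(2/\delta)/N$ with probability at least $1-\delta$. \qed

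\subsection*{Proof of Proposition \ref{low1}}
Here $M=1$ and $\nabla V+K*\rho_0=0$, so $L_S(0)=0$. Let $w$ be a smooth compactly supported field equal to $(1-x_1^2)e_1$ on $[-2,2]^d$. Put
\[
v(t,x)=\gamma\Big(\sqrt{\kappa/N}+\dist(t,\Delta t\,\mathbb Z)\Big)w(x),\qquad \omega=\gamma\sqrt{\kappa/N}.
\]
For a small fixed $\gamma>0$, we have $v\in\V_s$ and the Euler particles stay in $(-2,2)^d$. By \eqref{stabP}, $L_S(v)\ge c\gamma^2(\kappa/N+\Delta t^2)$.

At the grid times $v=\omega w$. Since $\nabla(\nabla\cdot w)=-2e_1$, the scheme gives
\[
\tilde X_j(a)=a+\omega t_jw(a)+O(\omega^2),\qquad \tilde q_j(a)=2\omega t_je_1+O(\omega^2),
\]
with constants independent of $\gamma$. The last two terms of \eqref{Rjn} add up to $-N^{-1}\sum_i\tilde X_j(a_i)$. With $\bar a=N^{-1}\sum_ia_i$ and $w_1=w\cdot e_1$, it follows that
\[
R_j^n=-\bar a+\omega G_j^ne_1+O(\omega^2),\qquad G_j^n=w_1(a_n)+2t_j-t_j\nu_N(w_1)\ge t_j.
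\]
For the zero field, $R_j^n=-\bar a$. Also $\sum_jt_j\Delta t\ge T^2/4$. On the event $\bar a\cdot e_1\ge\frac15\sqrt{\kappa/N}$ we therefore have
\[
L_D(v)-L_D(0)\le\omega^2\Big(C-\frac{T^2}{10\gamma}\Big),
\]
which is negative for small $\gamma$.

To estimate the probability of this event, split the labels into $\kappa$ blocks, each of size at least $N/(2\kappa)$. The sum $S$ of the first coordinates in a block of size $n$ is symmetric, with $\E S^2=n/3$ and $\E S^4\le n^2/3$. The Paley--Zygmund inequality gives $\PP(S\ge\sqrt n/3)\ge2/27>1/14$. If this happens in every block, then $\bar a\cdot e_1\ge\sqrt{\kappa/N}/(3\sqrt2)\ge\frac15\sqrt{\kappa/N}$. The blocks are independent, which completes the proof. \qed

\subsection*{Proof of Proposition \ref{low2}}
Divide $\Omega$ into cubes of side $h=2/\lceil(2N)^{1/d}\rceil\le1$. At least half of them have no label in their interior. Let $c_i$ be the centers of these cubes. Fix $\varphi\in C_c^\infty((-\frac12,\frac12)^d;\R^d)$ with $\nabla(\nabla\cdot\varphi)\not\equiv0$, and set
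\[
v(x)=\gamma h^{s+2}\sum_i\varphi\big((x-c_i)/h\big).
\]
For a small fixed $\gamma$ this field lies in $\V_s$. It vanishes near every label, so $L_D(v)=0$.

Along the exact flow, $|X_t(a)-a|\le C\gamma h^{s+2}$ and $\dot q_t=-(\nabla v)^\top q_t-\nabla(\nabla\cdot v)$, with $q_0=0$. Hence $|q_t|\le C\gamma h^s$ and
\[
q_t(a)=-t\,\nabla(\nabla\cdot v)(a)+O(\gamma^2h^{2s+1}).
\]
The chosen cubes cover at least half of $\Omega$, so $\|\nabla(\nabla\cdot v)\|\ge c\gamma h^s$. For small $\gamma$, estimate \eqref{stabP} gives $L_S(v)\ge c\int_0^T\|q_t\|^2dt\ge c\gamma^2h^{2s}$. \qed

\subsection*{Proof of Proposition \ref{low3}}
\emph{Step 1. A stretching field.}
Choose a ball $B(x_0,2R)$ whose closure lies in $\Omega_0$. Let $w=\gamma\chi(x)(x-x_0)$, where $\chi\in C_c^\infty(\Omega_0)$ equals $1$ on this ball. Fix $\gamma>0$ so small that $w\in\V_s$ and $e^{\gamma T}\le2$. Since $\rho_0$ is stationary, the residual of $w$ at time zero is $f_0=w$. By Lemma~\ref{reg}(i), $L_S(w)>0$.

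For $a\in B(x_0,R)$, the Euler flow of $w$ is $\tilde X_j(a)=x_0+(1+\gamma\Delta t)^j(a-x_0)$. At least a third of the indices $j<N_t$ have $t_j\ge T/2$. Hence
\begin{equation}\label{stretch}
\sum_j(1+\gamma\Delta t)^{-2\alpha j}\Delta t\le\vartheta^2T,\qquad \vartheta^2:=\tfrac23+\tfrac13(1+\gamma T/2)^{-2\alpha}<1.
\end{equation}

\emph{Step 2. One close pair.}
Let $r_1=c_2N^{-2/d}$ with $0<c_2\le R/2$, let $\tau\in(0,1)$, and put
\[
U_i=\frac1N\sum_{l\ne i}|a_i-a_l|^{-\alpha}\one_{\{|a_i-a_l|\ge r_1\}}.
\]
Condition on $a_1,a_2\in B(x_0,R)$ with $|a_1-a_2|\le\tau r_1$. Every other pair contains an unconditioned label. So some other pair is closer than $r_1$ with probability at most $CN^2r_1^d$. Fix $c_2$ so that this is at most $1/4$.

Apart from the pair $\{1,2\}$, which contributes zero, each summand in $NU_i$ has mean at most $C$ and second moment at most $Cr_1^{d-2\alpha}$. The summands with $l\ge3$ are independent given $a_i$, and they obey the same bounds conditionally on $a_i$. Thus
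\[
\E[U_1\mid a_1,a_2]\le C,\qquad \E[U_i^2\mid a_1,a_2]\le C(1+N^{-1}r_1^{d-2\alpha})\le C(1+N^{4\alpha/d-3}).
\]
By Markov's inequality there is $C_1$, independent of $\tau$, such that with conditional probability at least $1/2$ all other pairs are at distance at least $r_1$ and
\begin{equation}\label{rest}
U_1\le C_1,\qquad \frac1N\sum_iU_i^2\le C_1(1+N^{4\alpha/d-3}).
\end{equation}

Let $\mathcal E_{12}$ be the event that all these conditions hold, including those on $a_1,a_2$. Then $\PP(\mathcal E_{12})\ge c\tau^dN^{-2}$. The analogous events for the $\binom N2$ pairs are disjoint. Their union therefore has probability at least $c\tau^d$.

\emph{Step 3. Comparison of the losses.}
By symmetry we may work on $\mathcal E_{12}$. Put
\[
\Phi=\frac MN|a_1-a_2|^{-\alpha}\ge c\tau^{-\alpha}N^{2\alpha/d-1}.
\]
For $i=1,2$, the force from the close pair in $R_j^i$ has size $\Phi$ for the zero field. For $w$ it has size $\Phi(1+\gamma\Delta t)^{-\alpha j}$. For both fields and all $i$, the remaining terms of $R_j^i$ are bounded by $C(1+U_i)$, by \eqref{Kdiff}.

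Since $\alpha>d/2$, we have $\Phi\ge c\tau^{-\alpha}$. For small $\tau$, \eqref{rest} then gives $|R_j^1|\ge\Phi/2$ for the zero field. Hence $L_D(0)\ge MT\Phi^2/(4N)\ge cN^{4\alpha/d-3}$.

If $\alpha\ge3d/4$, the triangle inequality, \eqref{stretch} and \eqref{rest} give
\[
\sqrt{L_D(0)}-\sqrt{L_D(w)}\ge(1-\vartheta)\sqrt{\frac{2MT}N}\,\Phi-CN^{2\alpha/d-3/2}\ge(c\tau^{-\alpha}-C)N^{2\alpha/d-3/2}.
\]
This is positive for a sufficiently small $\tau$, chosen independently of $N$ and $\Delta t$. \qed

\end{document}
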